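# Approximating the zero-error PPT entanglement cost with quadratically fewer levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-error entanglement cost under operations with positive partial transpose (PPT) is the limit of a hierarchy of semi-definite programs. For states of minimal local dimension $d$, the known guarantees require order $d$ levels to reach a fixed additive accuracy. We prove that the error at level $p\ge1$ is at most $\log_2(1+500\,d/p^2)$, so that order $\sqrt d$ levels suffice. This order is optimal when the other local dimension is unrestricted. In the same setting, and for large $d$, we show that the known exponential decay rate of order $1/d$ is optimal too. Finally, when both local dimensions exceed a universal constant, we construct states on which the hierarchy becomes exact only at a level proportional to the total dimension, matching a recent upper bound.

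***Introduction.***— Few entanglement measures are both operationally meaningful and computable. Lami, Mele, and Regula [1] showed that the zero-error PPT entanglement cost is one of them, by replacing the limit over many copies with a hierarchy of semi-definite programs (SDPs) on one copy. Each level adds a matrix variable, so the price of their method is the number of levels it needs.

Here we reduce that number quadratically at fixed accuracy, and show that no further reduction in terms of the smaller local dimension is possible. We also determine its order in two other regimes, very high accuracy and exact computation, for sufficiently large dimensions.

***Zero-error PPT entanglement cost.***— Let $\Gamma$ be the partial transpose. A channel $\Lambda$ is PPT if $\Gamma\circ\Lambda\circ\Gamma$ is also a channel. For a finite-dimensional state $\rho=\rho_{AB}$, the cost $E_c(\rho)=E^{\rm exact}_{c,\rm PPT}(\rho)$ is the infimum of the rates $R$ such that, for all large $n$, some PPT channel turns $\lfloor Rn\rfloor$ ebits into exactly $\rho^{\otimes n}$. The $\chi$-hierarchy is $E_{\chi,p}=\log_2\chi_p$, where

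$$\chi_p(\rho)=\min\left\{\operatorname{Tr}S_p:\ -S_i\le S_{i-1}^\Gamma\le S_i,\ \ i=0,\dots,p,\ \ S_{-1}=\rho\right\}.\tag{1}$$

It is non-decreasing in $p$ and invariant under local isometries. We write $d=\min\{|A|,|B|\}$, $D=|A||B|$, and $\chi_\infty=\lim_p\chi_p$.

***Prior work.***— Audenaert, Plenio, and Eisert [2] evaluated $E_c$ for states with $|\rho^\Gamma|^\Gamma\ge0$, and Wang and Wilde [3] gave a regularised formula for all states. The main theorem of [1] states that $E_c=\log_2\chi_\infty$ and that, for $d\ge2$ and $p\ge1$,

$$E_c-E_{\chi,p}\le\log_2\frac1{1-(1-2/d)^p}.\tag{2}$$

It is proved there by iterating the inequality

$$\chi_\infty-\chi_p\le(1-2/d)\,(\chi_\infty-\chi_{p-1}).\tag{3}$$

The right-hand side of (2) diverges with $d$ whenever $p=o(d)$.

Later work concerns exact collapse. Brinster et al. [4] found states on $\mathbb C^{2^m}\otimes\mathbb C^{2^m}$ with $\chi_{m-2}<\chi_{m-1}$, so the collapse level grows at least logarithmically with the dimension. Song, Zong, and Yang [5] proved that level two is exact for two qutrits. Mele, Sen, and Lami [6] proved that level $\lfloor D/2\rfloor$ is always exact. Since $D\ge d^2$, this does not reduce the number of levels needed at fixed accuracy.

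***Main results.***— Our first result strengthens (2) for large $d$.

**Theorem 1** (Faster convergence). *For every bipartite state $\rho$ of minimal local dimension $d\ge2$ and every $p\ge1$,*

$$0\le E_c(\rho)-E_{\chi,p}(\rho)\le\log_2\!\left(1+\frac{500\,d}{p^2}\right).\tag{4}$$

*More generally, for all integers $1\le q<p$,*

$$E_c(\rho)-E_{\chi,p}(\rho)\le\log_2\!\left(1+\frac{500\,d}{q^2}\Big(1-\frac2d\Big)^{p-q}\right).\tag{5}$$

For $p\le d$, the relative error of order $d/p$ allowed by (2) becomes $O(d/p^2)$. For $p>d$, the choice $q=d$ gains a factor of order $d$. We have not optimised the constant, and for small $d$ the bound (2) remains numerically better.

To discuss optimality, let $\Delta(p,d)$ be the supremum of $E_c-E_{\chi,p}$ over all states on $\mathbb C^d\otimes\mathbb C^n$ and all $n\ge d$.

**Theorem 2** (Limits on the speed of convergence).

*(a) For all $d\ge2$ and $p\ge0$, $\ \Delta(p,d)\ge\log_2\frac{\sqrt d}{2p+3}$.*

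*(b) There is a universal $C\geq1$ such that $\Delta(p,d)\ge d^{-C}e^{-Cp/d}$ for all $d\ge1536$ and $p\ge0$.*

Let $p(d,\varepsilon)$ be the least $p$ with $\Delta(p,d)\le\varepsilon$. The two theorems immediately give the following.

**Corollary 3** (Number of levels). *For all $d\ge2$ and $\varepsilon>0$,*

$$\tfrac12\big(2^{-\varepsilon}\sqrt d-3\big)\le p(d,\varepsilon)\le\big\lceil27\sqrt{d/\varepsilon}\,\big\rceil .$$

*Thus $p(d,\varepsilon)=\Theta(\sqrt d)$ as $d\to\infty$ with $\varepsilon$ fixed. If instead $d\ge1536$ and $\varepsilon\le d^{-2C}$, then $p(d,\varepsilon)=\Theta(d\log(1/\varepsilon))$.*

The solver analysis in [1] evaluates level $p$ in time $O((pD)^6)$ up to polylogarithmic factors. With that same analysis, the running time at fixed accuracy drops from $d^6D^{6+o(1)}$ to $d^3D^{6+o(1)}$.

By Theorem 2(b), no level depending on $d$ alone is exact for all states. The same construction shows that the collapse level of [6] has the right order.

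**Theorem 4** (Collapse level). *There are universal constants $c,d_1>0$ such that every system with $|A|,|B|\ge d_1$ carries a state $\rho$ with $E_{\chi,p}(\rho)<E_c(\rho)$ for all $p<cD$. Together with [6], the least level that is exact for all states of such a system is $\Theta(D)$.*

The End Matter proves Theorem 2(a) and derives Theorem 1 from a recursion for the worst-case error. The Supplemental Material (SM) proves that recursion, Theorem 2(b), and Theorem 4.

***Discussion and conclusions.***— In the worst case, the hierarchy has three scales. It reaches constant accuracy after order $\sqrt d$ levels, eventually gains one digit per order $d$ levels, and becomes exact after order $D$ levels.

Several questions remain. The states in Theorem 2 have an exponentially large second dimension, so convergence could be faster when $|A|=|B|$. We do not know whether the power $p^{-2}$ in (4) is sharp for $\sqrt d\ll p\ll d$. Our constant $d_1$ is very large, and it would be interesting to know whether the collapse level is already unbounded on $3\times n$ systems.

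## End Matter

***Chains.*** From now on $\Gamma$ transposes $A$. Changing the transposed party does not affect (1), since one can replace every other $S_i$ by its full transpose.

By an operator $X$ *in frame $j$* we mean $\Gamma^j(X)$, which depends only on the parity of $j$. We write $X\le_jY$ if $\Gamma^j(Y-X)\ge0$. The pairing $\langle X,Y\rangle=\operatorname{Tr}XY$ is the same in both frames, and is non-negative when $X,Y\ge_j0$.

A *chain of level $p$* is a sequence of Hermitian operators $T_{-1},\dots,T_p$ with $\pm T_{j-1}\le_jT_j$ for $0\le j\le p$. It is *primal* if $T_{-1}^\Gamma\ge0$, and *dual* if its last term is $\mathbb 1$. The program (1) and its dual [1, Proposition S15] are optimisations over chains:

$$\chi_p(\rho)=\min\{\operatorname{Tr}T_p:\ T_{-1}=\rho^\Gamma\}=\max\{\langle\rho^\Gamma,U_{-1}\rangle:\ U_p=\mathbb 1\}.\tag{6}$$

We extend $\chi_p$ to unnormalised states by homogeneity.

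***Antisymmetric states.*** Let $d=2k$, $A=\mathbb C^d$, and $B=\wedge^k\mathbb C^d$. In terms of fermionic annihilation operators $a_1,\dots,a_d$, set

$$\Pi=\frac1{k+1}\sum_{x,y}|x\rangle\langle y|\otimes a_xa_y^\dagger,\qquad \Pi'=\frac1{k+1}\sum_{x,y}|x\rangle\langle y|\otimes a_x^\dagger a_y .$$

Both are projectors, because $\sum_ya_y^\dagger a_y=k+1$ on $\wedge^{k+1}\mathbb C^d$ and $\sum_ya_ya_y^\dagger=k+1$ on $\wedge^{k-1}\mathbb C^d$. Both have trace $D\sin^2\theta$, where $\theta=\arcsin(1/\sqrt{d+2})$. On the antisymmetric state $\rho=\Pi/\operatorname{Tr}\Pi$, the hierarchy performs the rotation familiar from Grover's algorithm [7].

**Lemma 5.** *If $(2p+2)\theta\le\pi/2$, then $\chi_p(\rho)=\sin((2p+3)\theta)/\sin\theta$.*

*Proof.* The anticommutation relations give $\Pi^\Gamma+\Pi'=2\sin^2\!\theta\,\mathbb 1$. Put

$$H=\frac{\Pi'-\sin^2\!\theta\,\mathbb 1}{\sin\theta\cos\theta},\qquad G_j(\phi)=\cos\phi\,\mathbb 1+(-1)^j\sin\phi\,H .$$

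Then $\operatorname{Tr}H=0$ and $\operatorname{Tr}H^2=D$. In frame $j$, the operator $(-1)^jH$ has eigenvalues $\cot\theta$ and $-\tan\theta$. Hence $G_j(\phi)$ has eigenvalues $\sin(\phi+\theta)/\sin\theta$ and $\cos(\phi+\theta)/\cos\theta$ in that frame. The operator $G_{j-1}(\phi+2\theta)=G_j(-\phi-2\theta)$ differs from it only in the sign of the first eigenvalue. Therefore

$$\pm G_{j-1}(\phi+2\theta)\le_jG_j(\phi)\qquad\text{for }0\le\phi+\theta\le\pi/2 .$$

It follows that $T_j=G_j(\pi/2-(2j+3)\theta)/(D\sin\theta)$ is a chain with $T_{-1}=\rho^\Gamma$, and that $U_j=G_j(2(p-j)\theta)$ is a dual chain. Both give the claimed value in (6). ∎

*Proof of Theorem 2(a).* Suppose $d$ is even. For the largest $p$ covered by Lemma 5, the angle $(2p+3)\theta$ is within $\theta$ of $\pi/2$. Thus $\chi_\infty(\rho)\ge\cot\theta=\sqrt{d+1}$, whereas $\chi_p(\rho)\le2p+3$ for every $p$ covered by the lemma. This gives $\Delta(p,d)\ge\log_2\frac{\sqrt{d+1}}{2p+3}$. For all larger $p$ the same bound is trivial, since $2p+3>\pi/(2\theta)>\cot\theta$. For odd $d$, embed the example of dimension $d-1$. ∎

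***A recursion for the error.*** Fix $d$, and let $\delta_p=2^{\Delta(p,d)}-1$ be the worst-case value of $\chi_\infty/\chi_p-1$. The following estimate, proved in the SM, takes the place of the one-step inequality (3).

**Proposition 6.** *For all positive integers $q,n,\ell$,*

$$\delta_{2q+n+\ell+1}\le\frac1n\left(2\sqrt{d\,\delta_q}+3\delta_q+\frac d{2\ell}\right).\tag{7}$$

*Proof of Theorem 1.* We show by induction that $\delta_p\le500d/p^2$. By (2) and Bernoulli's inequality, $\delta_p\le d/(2p)$, which settles $p\le1000$.

For $p>1000$, take $q=\lceil p/4\rceil$, $\ell=\lceil p/20\rceil$, and $n=p-1-2q-\ell$. Then $n\ge0.45p-4\ge0.44p$, and $\delta_q\le8000d/p^2$ by the induction hypothesis. Now (7) yields

$$\delta_p\le\frac{179+24+10}{0.44}\,\frac d{p^2}\le\frac{500\,d}{p^2}.$$

This proves (4). By (3), $\chi_\infty-\chi_p\le(1-2/d)^{p-q}\delta_q\,\chi_q$, and (5) follows because $\chi_q\le\chi_p$. ∎

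# Supplemental Material

## I. Preliminaries

We write $X_B=\operatorname{Tr}_AX$, and identify an operator $K$ on $B$ with $\mathbb 1_A\otimes K$ when it acts on $AB$. If $X\ge_j0$, then

$$\pm X\le_{j+1}X_B,\qquad X\le_j|A|\,X_B.\tag{S1}$$

By linearity it suffices to check this for a pure state $\psi$. In a Schmidt basis, $\psi^\Gamma=\psi_B^{1/2}F\psi_B^{1/2}$ and $\psi=\psi_B^{1/2}F^\Gamma\psi_B^{1/2}$, where the swap $F$ satisfies $\pm F\le\mathbb 1$ and $F^\Gamma\le|A|\mathbb 1$. In particular, $\|X^\Gamma\|_1\le|A|\,\|X\|_1$ for Hermitian $X$.

We also use the robustness bound [8], reproved in [1]: for every $X\ge_j0$ there is an operator $Q$, positive in both frames, with

$$X\le_jQ,\qquad\operatorname{Tr}Q\le d\operatorname{Tr}X.\tag{S2}$$

For a primal chain $T$ and a dual chain $U$ of level $N$, define

$$X_j=\frac{T_j+T_{j-1}}2,\quad Y_j=\frac{T_j-T_{j-1}}2,\quad V_j=\frac{U_j+U_{j-1}}2,\quad W_j=\frac{U_j-U_{j-1}}2 .$$

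The chain conditions say that all four operators are $\ge_j0$. A dual chain is thus the same as a sequence of *increments* $W_0,\dots,W_N$ with

$$W_j\ge_j0,\qquad V_j=\mathbb 1-W_j-2\sum_{l>j}W_l\ge_j0 .\tag{S3}$$

Taking the partial trace of $V_0$ gives

$$(W_0)_B+2\sum_{j\ge1}(W_j)_B\le|A|\,\mathbb 1_B.\tag{S4}$$

Finally, the numbers $c_j=\langle T_j,U_j\rangle$ are non-decreasing, since

$$c_j-c_{j-1}=2\langle X_j,W_j\rangle+2\langle Y_j,V_j\rangle.\tag{S5}$$

## II. The key estimate: proof of Proposition 6

In this section $|A|=d$. Given a primal and a dual chain of level $N$, put $\sigma=(T_N)_B$ and

$$t_j=\operatorname{Tr}T_j,\quad y_j=\operatorname{Tr}Y_j,\quad x_j=\langle X_j,W_j\rangle,\quad g_j=\langle Y_j,W_j\rangle,\quad s_j=\langle\sigma,W_j\rangle .$$

We first bound the accumulated error by the overlaps $g_j$. We then bound each overlap by a geometric mean of a primal and a dual increment. The primal increments sum to order one and the dual increments to order $d$, which is the origin of $\sqrt d$.

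### A. Summing along a chain

Sums along chains also appear in [1, 4], where they produce PPT operators, and in the tail compression of [6].

**Lemma S1.** *For $0\le a\le b<N$,*

$$\sum_{j=a}^b(c_j-t_j)\le2\sum_{j=a+1}^b(g_j-x_j)+d\,y_{b+1}.$$

*Proof.* Let $\Sigma_j=T_a+\dots+T_j$ and $\Sigma_{a-1}=0$. Pairing terms from the end gives $\Sigma_j=2X_j+2X_{j-2}+\cdots$, with $T_a$ left over when $j-a$ is even. Hence $\Sigma_j\ge_j0$. For $j>a$, it follows that

$$\Sigma_{j-1}=\Sigma_{j-2}+X_j-Y_j\ge_jX_j-Y_j.\tag{S6}$$

Consequently,

$$\langle\Sigma_j,U_j\rangle-\langle\Sigma_{j-1},U_{j-1}\rangle=c_j+2\langle\Sigma_{j-1},W_j\rangle\ge c_j-2(g_j-x_j).$$

Summing gives $\langle\Sigma_b,U_b\rangle\ge\sum_{j=a}^bc_j-2\sum_{j=a+1}^b(g_j-x_j)$.

For an upper bound, apply (S2) to $Y_{b+1}$. By (S6), the resulting $Q$ makes $\Sigma_b+Q$ positive in both frames. Since $U_b=\mathbb 1-2\sum_{l>b}W_l\ge_b0$, we get

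$$\langle\Sigma_b,U_b\rangle\le\langle\Sigma_b+Q,U_b\rangle\le\operatorname{Tr}(\Sigma_b+Q)\le\sum_{j=a}^bt_j+d\,y_{b+1}.\qquad∎$$

### B. A local filter

The next proof uses a filter in the spirit of the smoothing lemma of [9]. Our particular filter is the one associated with the parallel sum of two matrices [10].

**Lemma S2.** *For $1\le j\le N$, $\ \sqrt{g_j}\le\sqrt{x_j}+(2y_{j-1}s_j)^{1/4}$.*

*Proof.* Let $\eta=(Y_{j-1})_B$. From $X_j-Y_j-2Y_{j-1}=T_{j-2}\ge_j0$ and (S1) we get $Y_j\le_jX_j+2\eta$.

For $Z\in\{X_j,Y_j,\eta\}$, define a seminorm on operators $K$ on $B$ by $|K|_Z^2=\langle KZK^\dagger,W_j\rangle$. We drop the index $j$ from the subscript. Conjugation by $K$ commutes with $\Gamma$, so

$$|K|_Y^2\le|K|_X^2+2|K|_\eta^2.\tag{S7}$$

For the same reason $(KT_iK^\dagger)_i$ is a primal chain. Applying (S5) to it gives

$$|K|_X^2+|K|_Y^2\le\langle KT_jK^\dagger,U_j\rangle\le\operatorname{Tr}_B[K\sigma K^\dagger].\tag{S8}$$

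Now let $K+K'=\mathbb 1$. The triangle inequality, (S7) for $K$, and (S8) for $K'$ yield

$$\begin{aligned}\sqrt{g_j}&\le\sqrt{\big(\sqrt{x_j}+|K'|_X\big)^2+2|K|_\eta^2}+|K'|_Y\\&\le\sqrt{x_j}+\sqrt{|K'|_X^2+2|K|_\eta^2}+|K'|_Y\\&\le\sqrt{x_j}+\sqrt{2\operatorname{Tr}_B[K'\sigma K'^\dagger]+4|K|_\eta^2}.\end{aligned}\tag{S9}$$

We may assume $\sigma>0$, by adding a multiple of $\mathbb 1_B$ in (S9) and letting it tend to zero at the end. For $\mu>0$, set $H=\sigma+\mu\eta$ and $K=\sigma H^{-1}$. The operator $G=H^{-1/2}\sigma H^{-1/2}$ satisfies $0\le G\le\mathbb 1$, so

$$\mu K\eta K^\dagger=H^{1/2}G^2(\mathbb 1-G)H^{1/2}\le\frac\sigma4,\qquad K'\sigma K'^\dagger=H^{1/2}G(\mathbb 1-G)^2H^{1/2}\le\frac{\mu\eta}4 .$$

The last radicand in (S9) is therefore at most $\mu y_{j-1}/2+s_j/\mu$. Its infimum over $\mu$ is $\sqrt{2y_{j-1}s_j}$. ∎

### C. Proof of the recursion

Let $m=q+n+\ell$ and $p=m+q+1$. Fix a state $\rho$, rescaled so that $\chi_p(\rho)=1$, and an optimal primal chain of level $p$. The traces along this chain are non-decreasing, and $t_q\ge\chi_q(\rho)\ge1/(1+\delta_q)$. Hence

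$$2\sum_{j=q+1}^my_j=t_m-t_q\le\frac{\delta_q}{1+\delta_q}.\tag{S10}$$

The last $q+1$ steps of the chain show that the positive operator $S=\Gamma^m(T_m)$ has $\chi_q(S)\le1$. Thus $\chi_\infty(S)\le1+\delta_q$. For any $N\ge p$, we can therefore keep $T_{-1},\dots,T_m$ and continue them to a chain of level $N$ with $t_N\le1+\delta_q$.

Pair this chain with a dual chain that is optimal for $\chi_N(\rho)$. Then $c_{-1}=\chi_N(\rho)\ge1$ and $c_N=t_N$. By (S5) and (S4),

$$2\sum_jx_j\le\delta_q,\qquad2\sum_{j\ge1}s_j\le d\,(1+\delta_q).\tag{S11}$$

By (S10), one of the $\ell$ indices $b\in\{q+n,\dots,m-1\}$ has $y_{b+1}\le1/(2\ell)$. Apply Lemma S1 with this $b$ and $a=q+1$. Its left-hand side has at least $n$ terms, each at least $\chi_N(\rho)-1$.

Lemma S2 implies $g_j-x_j\le3x_j+\frac43\sqrt{2y_{j-1}s_j}$. The Cauchy–Schwarz inequality, (S10), and (S11) now give

$$2\sum_{j=q+2}^b(g_j-x_j)\le3\delta_q+\frac83\sqrt{\frac{d\,\delta_q}2}\le3\delta_q+2\sqrt{d\,\delta_q}.$$

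Thus $n(\chi_N(\rho)-1)\le2\sqrt{d\delta_q}+3\delta_q+d/(2\ell)$. Letting $N\to\infty$ and taking the supremum over $\rho$ proves Proposition 6. ∎

## III. States that require many levels

We now construct the increments $Y_j$ and $W_j$ first, and find a state that fits them afterwards. The relevant dimensions will be written $|A|$ and $|B|$.

### A. Decoupling the two frames

Given $Y_j\ge_j0$, put $M_j=Y_j+2\sum_{l<j}Y_l$ and $M_{-1}=0$. The $Y_j$ are the increments of a primal chain starting at $T_{-1}$ precisely when $T_{-1}+M_j\ge_j0$ for all $j\ge-1$. The next lemma shows that, at the price of one more qubit per party, the two frames may have different starting points.

**Lemma S3.** *Let $W_0,\dots,W_N$ satisfy (S3), and let $Y_j\ge_j0$ for $0\le j\le p\le N$. Let $C_j$ be Hermitian operators depending only on the parity of $j$. Assume that:*

*(i) For $-1\le j\le p$, in frame $j$, the compression of $C_j+M_j$ to the joint support of the $W_l$ with $l\equiv j\pmod 2$ is positive semi-definite.*

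*(ii) $\gamma:=-\sum_{j=0}^N\langle C_j,W_j\rangle-\sum_{j=0}^p\operatorname{Tr}Y_j>0$.*

*Let $\Lambda\ge2$ bound $|A|$, $N$, $1/\gamma$, $\|C_0\|_1$, $\|C_1\|_1$, and $\sum_j\operatorname{Tr}Y_j$ from above. Then some state on $\mathbb C^{2|A|}\otimes\mathbb C^{2|B|}$ has $E_c-E_{\chi,p}\ge\Lambda^{-O(1)}$, with a universal exponent.*

*Proof.* By (S1) and (S4), each $W_j$ has operator norm at most $|A|^2$ in both frames.

We first remove the compression from (i). Work in one frame. Let $P$ project onto the joint support, let $P^\perp=\mathbb 1-P$, and let $H=\sum|C_j+M_j|$, summed over the indices $-1\le j\le p$ of that parity. For $\zeta>0$, the Cauchy–Schwarz inequality gives

$$C_j+M_j+\zeta PHP+(1+\zeta^{-1})P^\perp HP^\perp\ge P(C_j+M_j)P\ge0 .$$

Absorbing the two new terms into $C_j$ lowers $\gamma$ by at most $\zeta\Lambda^{O(1)}$. Take $\zeta$ to be a small enough inverse power of $\Lambda$. After replacing $\Lambda$ by a power of itself, we may then assume that $C_j+M_j\ge_j0$ for $-1\le j\le p$.

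Let $\sigma=\mathbb 1_B/|B|+|A|\sum_Z|Z|_B$, where $Z$ runs over $C_0,C_1,M_0,\dots,M_p$. Then $\operatorname{Tr}\sigma\le\Lambda^{O(1)}$. By (S1), each such $Z$ satisfies $\pm Z\le\sigma$ in both frames.

Give each party an extra qubit, with Pauli matrices $\mathsf X,\mathsf Y$. For small $\epsilon>0$, define $e=|00\rangle\langle00|$, $|\phi_j\rangle=|00\rangle+(-1)^j\epsilon|11\rangle$, and

$$\beta=\operatorname{diag}(\epsilon^2,2,2,1)+\epsilon\,\mathsf Y\otimes\mathsf Y .$$

In frame $j$, the operator $\beta$ annihilates $|\phi_j\rangle$ and its other eigenvalues are at least $1$. Set

$$T_{-1}=\Big(\frac{C_0+C_1}2+\epsilon\sigma\Big)\otimes e+\frac{C_0-C_1}{4\epsilon}\otimes\mathsf X\otimes\mathsf X+\frac{36}{\epsilon^3}\,\sigma\otimes\beta .$$

Consider $T_{-1}+M_j\otimes e$ in frame $j$. Its partial matrix element between $\langle\phi_j|$ and $|\phi_j\rangle$ is $C_j+M_j+\epsilon\sigma\ge\epsilon\sigma$. After conjugation by $\sigma^{-1/2}$, the terms without $\beta$ have total norm at most $4/\epsilon$, and their compression to the kernel of $\mathbb 1\otimes\beta$ is at least $\epsilon/2$. Since $36/\epsilon^3\ge4/\epsilon+(4/\epsilon)^2/(\epsilon/2)$, a Schur complement gives

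$$T_{-1}+M_j\otimes e\ge_j0\qquad(-1\le j\le p).$$

Hence $\rho=T_{-1}^\Gamma$ is an unnormalised state, and

$$\chi_p(\rho)\le\operatorname{Tr}T_{-1}+2\sum_j\operatorname{Tr}Y_j\le(\Lambda/\epsilon)^{O(1)}.$$

For the dual, take $W_j'=(1-\vartheta)\,W_j\otimes\Gamma^j(|\phi_j\rangle\langle\phi_j|)$ with $\vartheta=4(N+1)|A|^2\epsilon<1$. In both frames the second factor is within $2\epsilon$ of $e$ in norm. If it were equal to $e$, we would have $V_j'\ge_j\vartheta\mathbb 1$. The error is at most $\vartheta$ in norm, so the $W_j'$ satisfy (S3). Therefore

$$\chi_N(\rho)\ge\operatorname{Tr}T_{-1}-2(1-\vartheta)\sum_j\langle C_j+\epsilon\sigma,W_j\rangle\ge\chi_p(\rho)+2\gamma-\epsilon\Lambda^{O(1)} .$$

For $\epsilon$ a small enough inverse power of $\Lambda$, we get $\chi_N(\rho)/\chi_p(\rho)\ge1+\Lambda^{-O(1)}$. ∎

### B. Three subspaces

Let $k=4^\nu\ge256$. Let $\Phi=|\Phi\rangle\langle\Phi|$ be the maximally entangled state on $\mathbb C^k\otimes\mathbb C^k$, so that $\Phi^\Gamma=F/k$. Label the basis of $\mathbb C^k$ by $\mathbb F_4^\nu$, where $\mathbb F_4=\{0,1,\omega,\bar\omega\}$, and define

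$$R_t|x,y\rangle=|x+t(x+y),\ y+t(x+y)\rangle\qquad(t\in\mathbb F_4).$$

Then $R_tR_{t'}=R_{t+t'}$, $R_1=F$, and $\operatorname{Tr}R_t=k$ for $t\ne0$. Hence

$$P_\pm=\tfrac14(\mathbb 1-F)(\mathbb 1\pm R_\omega),\qquad P_0=\tfrac14(\mathbb 1+F)(\mathbb 1-R_\omega)$$

are mutually orthogonal projectors of rank $r=k(k-1)/4$. For $t\ne1$, the operator

$$R_t^\Gamma=\sum_{x,y}|x,\ tx+(1+t)y\rangle\langle(1+t)x+ty,\ y|$$

is a permutation matrix that fixes each $|x,x\rangle$. Expanding the projectors, we find

$$P_\pm^\Gamma|\Phi\rangle=-\tfrac{k-1}4|\Phi\rangle,\qquad P_0^\Gamma|\Phi\rangle=\tfrac{k-1}4|\Phi\rangle,\qquad\|P_{\pm,0}^\Gamma(\mathbb 1-\Phi)\|\le\tfrac34.\tag{S12}$$

The local unitary $J\otimes J$, where $J|x\rangle=|\bar x\rangle$, exchanges $P_+$ and $P_-$. Choose isometries $\iota_+,\iota_-,\iota_0$ from $\mathbb C^r$ onto the ranges of the three projectors, with $\iota_-=(J\otimes J)\iota_+$.

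Call a linear map $Z:\mathbb C^k\otimes B'\to\mathbb C^k\otimes B''$ *$\tau$-tame* if there are $G,H$ with

$$\begin{pmatrix}G&Z^\Gamma\\(Z^\Gamma)^\dagger&H\end{pmatrix}\ge0,\qquad\|G^\Gamma\|,\|H^\Gamma\|\le\tau .$$

**Lemma S4.**

*(i) If $v$ is a contraction into $\mathbb C^k\otimes B'$, then $\sqrt k\,|\Phi\rangle\otimes v^\dagger$ is $1$-tame.*

*(ii) The map $\iota_+\iota_-^\dagger\otimes\mathbb 1$ is $1$-tame.*

*(iii) Every $Z$ is $\|Z\|_2$-tame, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.*

*Proof.* (i) Write $v=\sum_y|y\rangle\otimes v_y$, so that $Z^\Gamma=\sum_{x,y}|y\rangle\langle x|\otimes|x\rangle\otimes v_y^\dagger$. Take $H=\mathbb 1$ and $G=Z^\Gamma(Z^\Gamma)^\dagger$. Then $G^\Gamma=\sum_{y,y'}|y'\rangle\langle y|\otimes\mathbb 1_k\otimes v_y^\dagger v_{y'}$. Apart from the factor $\mathbb 1_k$, this is the contraction $(\mathbb 1\otimes v^\dagger)(F\otimes\mathbb 1)(\mathbb 1\otimes v)$.

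(ii) We have $(\iota_+\iota_-^\dagger)^\Gamma=(J\otimes\mathbb 1)P_+^\Gamma(\mathbb 1\otimes J)$ and $\pm P_+^\Gamma\le(3\cdot\mathbb 1+k\Phi)/4$. The partial transpose of the last operator has norm $1$. Take its conjugates by $J\otimes\mathbb 1$ and $\mathbb 1\otimes J$, tensored with $\mathbb 1$, as $G$ and $H$.

(iii) Take $G$ and $H$ equal to $\|Z\|_2\mathbb 1$. ∎

### C. Networks

A *network of length $L\ge1$* has finite index sets $I_0,\dots,I_L$ and a finite set of *sites*. Each site $c$ has a time $j(c)\in\{0,\dots,L\}$, a mass $m_c>0$, and a Hilbert space $\mathcal H_c=\mathbb C^k\otimes\mathbb C^k\otimes\mathbb C^{n_c}$, whose first factor belongs to $A$.

A *port* of $c$ at time $j\in\{0,\dots,L\}$ is a linear map $\mathbb C^{I_j}\to\mathcal H_c$. It retains an ordered subset of the coordinates, called its *support*, and then applies one of the following maps.

| Type | Time | Size of support | Strength | Map |
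|---|---|---|---|---|
| $\Phi$ | $j(c)$ | $n_c$ | $a_c$ | $\sqrt{a_c}\,\lvert\Phi\rangle\otimes\mathbb 1$ |
| $+$ | $j(c)+1$ | $rn_c$ | $f_c$ | $\sqrt{2f_c/(k-1)}\;\iota_+\otimes\mathbb 1$ |
| $-$ | $j(c)-1$ | $rn_c$ | $b_c$ | $\sqrt{2b_c/(k-1)}\;\iota_-\otimes\mathbb 1$ |
| $0$ | $j(c)-1$ | $rn_c$ | $h_c$ | $\sqrt{2h_c/(k-1)}\;\iota_0\otimes\mathbb 1$ |

Every site has one $\Phi$ port and at most one port of each other type. An absent port has strength zero.

The *load* of a port is its strength times $m_c$, spread uniformly over its support. Let $\mathsf a_j,\mathsf f_j,\mathsf b_j,\mathsf h_j$ be the total loads of the four types at time $j$, regarded as diagonal matrices on $\mathbb C^{I_j}$. Two ports $v,v'$ at the same time form a *link* if their supports intersect. The *block* of the link is $vv'^\dagger$.

The sites are placed on a grid. The space $A$ is a direct sum of *rows* $\mathbb C^k$, and $B$ is a direct sum of *columns* $\mathbb C^k\otimes\mathbb C^n$, where $n$ may vary. A *cell* is the tensor product of a row and a column, and distinct sites occupy distinct cells. If a link joins the cells $(x,y)$ and $(x',y')$, then $\Gamma$ moves its block to the cells $(x',y)$ and $(x,y')$. We call these its *corners*.

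We impose three conditions.

- **(N1)** All strengths are at most $(k-1)/100$. Moreover $a_c=1+f_c$, and $b_c\ge a_c+h_c$ whenever $j(c)\ge1$.
- **(N2)** $\mathsf a_j\le\mathsf f_j$ for $j\ge1$, and $\mathsf b_j\le\mathsf a_j+\mathsf h_j$ for all $j$.
- **(N3)** Every block is $\frac1{50}$-tame, all corners are unoccupied, and no cell is a corner of more than $16$ links.

Under (N1), Lemma S4 gives the required tameness for every link between a $\Phi$ port and a port of another type. It also does so for every link between a $+$ port and a $-$ port with the same ordered support.

**Proposition S5.** *Suppose that a network satisfies (N1)–(N3). Let $\gamma>0$ be the total mass at time $L$, and let $\Lambda$ bound $|A|$, $L$, $1/\gamma$, and $\sum_cm_c$ from above. Then some state on $\mathbb C^{2|A|}\otimes\mathbb C^{2|B|}$ has $E_c-E_{\chi,L-1}\ge\Lambda^{-O(1)}$.*

*Proof.* Let $z_j$ be the sum of the ports at time $j$. Define, in frame $j$,

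$$W_j=z_jz_j^\dagger,\qquad Y_j=\bigoplus_{c:\,j(c)=j}\frac{m_c}{n_c}\,\Phi\otimes\mathbb 1_{n_c},$$

and set $W_{L+1}=W_{L+2}=0$. Each $W_j$ is a sum of terms $vv^\dagger$, one per port, and terms $vv'^\dagger+v'v^\dagger$, one per link. We will correct the $W_j$ so that (S3) holds, and then apply Lemma S3.

*Port terms.* Ignore the link terms for now, and consider $V_i$ in frame $i$ on the cell of a site $c$.

Suppose that $i\equiv j(c)\pmod2$. By (S12), $V_i$ acts as a scalar on the range of $\Phi\otimes\mathbb 1$. This scalar is

- $1$, if $i>j(c)$;
- $1-a_c+f_c=0$, if $i=j(c)$;
- $1-2a_c+f_c+b_c-h_c\ge0$, if $i<j(c)$.

On the orthogonal complement, $V_i\ge1-3(f_c+b_c+h_c)/(k-1)>0$.

If $i\not\equiv j(c)$, then $V_i\ge1-2a_c/k-4\max\{f_c,b_c,h_c\}/(k-1)>0$. On unoccupied cells, $V_i$ is the identity.

*Link terms.* Let $O$ be a link term of $W_j$, let $\Xi$ project onto its two corners, and put $\tau=1/50$. Tameness provides an operator $\Omega$, block diagonal on these two cells, with

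$$\pm O\le_{j+1}\Omega,\qquad\pm\Omega\le_j\tau\,\Xi .$$

Add $(\Omega-O)/2$ to $W_{j+1}$, and also to $W_{j-1}$ if $j\ge1$. Add $\tau\Xi-\Omega$ to $W_{j+2}$. In the frame of the increment that receives it, each addition is positive and supported on unoccupied cells.

Together, $O$ and these additions contribute the following to $V_i$:

$$\begin{cases}0&i>j+2,\\ \Omega-\tau\Xi&i=j+2,\\ \frac32\Omega+\frac12O-2\tau\Xi&i=j+1,\\ \Omega-2\tau\Xi&i=j,\\ \frac12(\Omega-O)-2\tau\Xi&i=j-1,\\ -2\tau\Xi&i<j-1.\end{cases}$$

Each expression is $\ge_i-3\tau\Xi$. Make this correction for every link. Since $16\cdot3\tau<1$, the corrected increments satisfy (S3) with $N=L+2$.

*Starting points.* Work in frame $j$. Distinct ports of a site whose times have the same parity map into orthogonal subspaces, on each of which $F=\pm1$. Hence $z_j^\dagger z_l=z_j^\dagger M_iz_l=0$ whenever $l\ne j$ and $l\equiv j\pmod2$. Using $\Phi^\Gamma=F/k$ and $r=k(k-1)/4$, we also obtain

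$$z_j^\dagger Y_jz_j=\mathsf a_j,\qquad2z_j^\dagger Y_{j-1}z_j=-\mathsf f_j,\qquad2z_j^\dagger Y_{j+1}z_j=\mathsf h_j-\mathsf b_j,$$

where $Y_{-1}=Y_{L+1}=0$. All other $Y_l$ give zero. For $i\ge-1$ with $i\equiv j\pmod2$, it follows that

$$z_j^\dagger(M_i-M_j)z_j=\begin{cases}\mathsf f_j-\mathsf a_j&i<j,\\ \mathsf a_j+\mathsf h_j-\mathsf b_j&i>j.\end{cases}$$

Both matrices are positive semi-definite by (N2).

Let $\Pi_j$ project onto the range of $z_j$. In frame $i$, set $C_i=-\sum_{j\equiv i}\Pi_jM_j\Pi_j$. The last display gives hypothesis (i) of Lemma S3, because $C_i$ and $M_i$ vanish on unoccupied cells in that frame. Finally,

$$-\sum_j\langle C_j,W_j\rangle=\sum_{j=0}^L\operatorname{Tr}(\mathsf a_j-\mathsf f_j)=\sum_c(a_c-f_c)m_c=\sum_cm_c .$$

So hypothesis (ii) holds with $p=L-1$ and the stated $\gamma$. Since $\|C_i\|_1\le2(L+1)|A|^2\sum_cm_c$, Lemma S3 completes the proof. ∎

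### D. The exponential rate: proof of Theorem 2(b)

Let $k$ be the largest power of $4$ with $6k\le d$, so that $k\ge256$ and $k>d/24$. Put $L=p+1$ and $\lambda=1-100/(k-1)$.

The sites are the pairs $(j,s)$ of non-negative integers with $j+s\le L$, with

$$\text{time }j,\qquad n_{j,s}=r^{j+2s},\qquad m_{j,s}=\lambda^j,\qquad a_{j,s}=1+\lambda+\dots+\lambda^{L-j-s}.$$

Putting equal masses on geometrically growing dimensions is an idea borrowed from embezzling states [11].

Let $I_j$ be the disjoint union of ordered sets $I_{j,s}$ of size $n_{j,s}$. The site $(j,s)$ has

- a $\Phi$ port supported on $I_{j,s}$;
- if $j+s<L$, a $+$ port of strength $a_{j,s}-1$ supported on $I_{j+1,s}$;
- if $j\ge1$, a $-$ port of strength $a_{j,s}$ supported on $I_{j-1,s+1}$.

Condition (N1) holds because $a_{j,s}\le1/(1-\lambda)$. Condition (N2) follows from

$$(a_{j-1,s}-1)\lambda^{j-1}=a_{j,s}\lambda^j\quad(j\ge1),\qquad a_{j+1,s-1}\lambda^{j+1}\le a_{j,s}\lambda^j\quad(s\ge1).$$

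Use three rows, and place $(j,s)$ in row $j\bmod3$ and in a column of its own. Linked sites lie in different rows, so all corners are unoccupied. Each site takes part in at most six links, all of the two kinds already shown to be tame. Hence (N3) holds.

Here $|A|=3k$, $\gamma=\lambda^L$, and $\sum_cm_c\le(L+1)^2$. Since $L\le d\,e^{p/d}$, we may take $\Lambda=d^{O(1)}e^{O(p/d)}$ in Proposition S5. Embedding the resulting state locally, using $6k\le d$, proves the claim. ∎

### E. The collapse level: proof of Theorem 4

The previous network has exponential dimension. Ports of type $0$ allow us to use a bounded dimension per time step instead.

Fix $k=1024$, $h=10^{-5}$, and $\xi=h/(3r)$. The sites are the pairs $(j,s)$ with $0\le j\le L$ and $1\le s\le r$, with time $j$, $n_{j,s}=1$, and $m_{j,s}=\xi^{jr+s}$. Let $I_j=[r]\times[r]$, where $[r]=\{1,\dots,r\}$. The site $(j,s)$ has

- a $\Phi$ port of strength $1+f_{j,s}$ supported on the point $(1,s)\in I_j$;
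- if $s=1$ and $j<L$, a $+$ port of strength $1$ supported on $\{1\}\times[r]\subset I_{j+1}$;
- if $j\ge1$, a $-$ port of strength $3$ supported on $\{s\}\times[r]\subset I_{j-1}$;
- if $j\ge1$ and $s<r$, a $0$ port of strength $h$ supported on $\{s+1\}\times[r]\subset I_{j-1}$.

All supports carry their natural order. Condition (N1) is immediate. Condition (N2) follows from the inequalities

$$2m_{j,s}\le m_{j-1,1}/r,\qquad3m_{j+1,1}/r\le m_{j,s},\qquad3m_{j+1,s+1}\le h\,m_{j+1,s},$$

which hold by the choice of $\xi$. The only new links join a $-$ port to a $0$ port. Their blocks have Hilbert–Schmidt norm $2\sqrt{3hr}/(k-1)<1/50$, so they are $\frac1{50}$-tame by Lemma S4(iii).

It remains to place the sites. Given positive integers $N_A,N_B$, let $(x_l,y_l)$, $0\le l<N_AN_B$, be a path that visits each point of $[N_A]\times[N_B]$ once and changes one coordinate at each step. Put $L=3N_AN_B-1$.

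Give $(j,s)$ the *colour* $(j\bmod3,s)$. Label rows by a colour and an element of $[N_A]$, and columns by a colour and an element of $[N_B]$. Place $(j,s)$ in the row and column of its own colour with labels $x_{\lfloor j/3\rfloor}$ and $y_{\lfloor j/3\rfloor}$.

The times of two linked sites differ by at most two. Their colours are therefore different, so their corners are unoccupied. Their path points coincide or are consecutive, so the label pair $(x,y)$ of either corner is the path point of one of the two sites. A given corner thus fixes one site up to two choices, and then the other up to two choices. Each pair of sites has at most one link at each of at most three times. No cell is therefore a corner of more than $12$ links, and (N3) holds.

Let $d_1=6rk$. Proposition S5 gives a state on $\mathbb C^{d_1N_A}\otimes\mathbb C^{d_1N_B}$ with $E_{\chi,L-1}<E_c$. Given local dimensions $d_A,d_B\ge d_1$, choose $N_A=\lfloor d_A/d_1\rfloor$ and $N_B=\lfloor d_B/d_1\rfloor$, and embed this state locally. Then

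$$L\ge2N_AN_B\ge\frac{d_Ad_B}{2d_1^2},$$

which proves Theorem 4 with $c=1/(2d_1^2)$. ∎
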